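# Few Optimality Proofs Suffice for the Lagrangian Dual in Stochastic Mixed-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient methods for the dual decomposition of a two-stage stochastic mixed-integer program with $N$ scenarios reach accuracy $\epsilon$ by solving $O(N\kappa^2)$ subproblems to optimality. Here $\kappa=MR/\epsilon$, where $M$ bounds the scenario subgradients and $R$ bounds the root-mean-square norm of an optimal set of multipliers. We show that most of these optimality proofs are unnecessary if the solver may stop once it finds a solution below a given target. Given $M$ and $R$, a randomized method that treats $K$ scenarios at a time in parallel returns a valid bound with expected error at most $\epsilon$. In expectation it makes $O(N\kappa^2)$ solver calls, of which only $O(N\log\log\kappa+\sqrt{NK}\,\kappa)$ must prove optimality. The factor $\log\log\kappa$ can be dropped at the price of $O(N\kappa^{2+\zeta})$ calls, for any fixed $\zeta>0$. Conversely, every black-box method that returns valid bounds with a dimension-free number of calls needs $\Omega(N+\sqrt N\kappa)$ proofs and $\Omega(N\kappa^2)$ calls in the worst case.

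**Keywords:** stochastic mixed-integer programming • dual decomposition • oracle complexity • parallel optimization

## 1. Introduction

This paper concerns the work needed to compute Lagrangian bounds for stochastic mixed-integer programs (SMIPs). With equally likely scenarios $s\in S:=\{1,\dots,N\}$, a two-stage SMIP has the form

$$
\phi^{\rm SMIP}:=\min\Big\{c^\top x+\frac1N\sum_{s\in S}q_s^\top y_s:\ (x,y_s)\in K_s,\ s\in S\Big\},
$$

where $x\in\mathbb R^n$ and each $K_s$ is a mixed-integer set. Let $P_s:=\{(x,\,c^\top x+q_s^\top y):(x,y)\in K_s\}$ collect the first-stage vectors and costs that are attainable in scenario $s$. Dual decomposition (Carøe and Schultz 1999) gives each scenario its own copy of $x$ and prices the disagreement between copies. The resulting subproblems are

$$
\mathcal L_s(\lambda_s):=\min\{v+\lambda_s^\top x:\ (x,v)\in P_s\}. \tag{1}
$$

Writing $\mathcal L(\lambda):=\sum_s\mathcal L_s(\lambda_s)$, we obtain the lower bound

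$$
\phi^{\rm LD}:=\max_{\lambda\in C}\frac1N\mathcal L(\lambda)\le\phi^{\rm SMIP},\qquad C:=\Big\{\lambda:\sum_{s\in S}\lambda_s=0\Big\}. \tag{2}
$$

Lim et al. (2021) solve (2) by a partitioned subgradient method that updates the multipliers in random batches of size $K\ge2$. Suppose that the subgradients of each $\mathcal L_s$ have norm at most $M$, and that some solution of (2) is within distance $\sqrt N R$ of the starting point. With the best constant step length, their Theorem 2 and Corollary 2 bound the expected error after $L$ iterations by

$$
\frac{MR}{\sqrt L}\sqrt{\frac{K(N-1)}{N(K-1)}}. \tag{3}
$$

Every iteration solves all $N$ subproblems to optimality. Accuracy $\epsilon$ therefore costs $O(N\kappa^2)$ such solves, where $\kappa:=MR/\epsilon$. The bound for their asynchronous method is of no smaller order.

A mixed-integer solver does two jobs: it finds good solutions, and it proves that no better one exists. The second job is often the expensive one, so we count it separately. Each call to the solver carries a target value. The call is *truncated* if the solver finds a solution below the target, and *complete* if there is none, in which case the solver proves optimality.

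Under the same assumptions, we show that $O(NL)$ complete solves give expected error

$$
\frac{6MR}{L}\sqrt{\frac KN} \tag{4}
$$

in place of (3). The rate in $L$ is squared, and small batches now improve the bound. The total number of calls can also be kept at the order $N\kappa^2$. Table 1 summarizes the expected counts for $\kappa\ge1$, with $M$ and $R$ given.

**Table 1.** Cost of a Bound with Expected Error $\epsilon$

| | Complete solves | All calls |
|---|---|---|
| Lim et al. (2021) | $O(N\kappa^2)$ | $O(N\kappa^2)$ |
| Corollary 2(a) | $O(N\log\log(4\kappa)+\sqrt{NK}\,\kappa)$ | $O(N\kappa^2)$ |
| Corollary 2(b), fixed $\zeta>0$ | $O(N+\sqrt{NK}\,\kappa)$ | $O(N\kappa^{2+\zeta})$ |
| Any dimension-free black-box method with valid bounds (Theorem 2) | $\Omega(N+\sqrt N\kappa)$ | $\Omega(N\kappa^2)$ |

For bounded $K$, the third row has the optimal number of complete solves. If also $\kappa\ge\sqrt N\log\log(4\kappa)$, the second row is optimal in both columns, up to constant factors.

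These results count calls and do not measure running time. A truncated call needs no proof and can be answered by a heuristic or from a pool of stored solutions, but it may still be hard.

After a review of earlier work, Section 2 defines the solver model and the update of one multiplier. Section 3 presents the method and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

### 1.1. Related Work

Stopping Lagrangian subproblems early is an established idea. It underlies the surrogate gradient method of Zhao et al. (1999). Our solver model is the partially inexact oracle of Kiwiel (2009), applied to one scenario at a time. Related oracles appear in de Oliveira and Sagastizábal (2014) and, for two-stage programs, in Wolf et al. (2014). Aravena and Papavasiliou (2021) address slow subproblems through asynchrony instead. We know of no dimension-free bound in this literature that brings the number of complete solves for (2) below order $N\kappa^2$.

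The closest work lies in two other areas. Braun et al. (2019) run conditional gradient methods with a weak separation oracle. For a smooth function on a single polytope, they need only logarithmically many "negative" calls, which correspond to our complete solves. Their bound does not transfer to the product of the scenario sets, because one positive answer for the product may take many negative answers from individual scenarios.

Woodworth and Srebro (2016) study averages of $N$ Lipschitz convex functions with exact proximal oracles. In our notation, they prove an upper bound $O(N\log\kappa+\sqrt N\kappa)$ and a nearly matching lower bound. Song et al. (2021) give a related primal-dual method, whose complexity also has a logarithmic factor on the term $N$.

Composing these two lines of work suggests the count $N+\sqrt N\kappa$ up to logarithms, and that is our starting point. We remove the logarithms, keep the total number of calls optimal, and produce a valid Lagrangian bound. We also prove a lower bound that survives when truncated calls are free, which a lower bound for proximal oracles does not imply.

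Several components are borrowed.

- Our inner loop is a lazy conditional gradient method in the style of Braun et al. (2019), with a different rule for the target.
- Conditional gradient steps were used on proximal subproblems by Lan and Zhou (2016) and Lan et al. (2017), and on progressive hedging subproblems by Boland et al. (2018).
- Our outer loop is a randomized block augmented Lagrangian iteration of the kind studied by Gao et al. (2019). It is a close relative of Point-SAGA (Defazio 2016) and of the method of Chambolle et al. (2018).
- The first pass follows the random-order approach to online allocation (Agrawal and Devanur 2015).
- The hard instances adapt constructions of Woodworth and Srebro (2016) and Nemirovski and Yudin (1983).

Two other results apply in different regimes. Cutting-plane methods need a number of calls nearly linear in the total dimension (Dong et al. 2022), which is preferable when $n$ is small. Dubois-Taine et al. (2026) use $O(\epsilon^{-2}+N\epsilon^{-2/3})$ exact solves when all blocks share one multiplier vector. Theorem 2(b) excludes such a bound for (2).

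## 2. Scenario Subproblems with a Target

### 2.1. Assumptions and Solver Calls

Norms are Euclidean unless marked otherwise. We start from $\lambda=0$. Any other starting point $\lambda^0\in C$ reduces to this case by adding $(\lambda_s^0)^\top x$ to the cost in scenario $s$.

**Assumption 1.** *We have $N\ge2$. The minimum in (1) is attained for every $s$ and $\lambda_s$, and all subgradients of $\mathcal L_s$ have norm at most $M$. Problem (2) has a solution $\lambda^*$ with $\|\lambda^*\|^2\le NR^2$.*

Each $\mathcal L_s$ is then concave and $M$-Lipschitz. Moreover, $\|x\|\le M$ for every $(x,v)\in\operatorname{conv}P_s$. To see this, put $\lambda_s=-tx$ in $v+\lambda_s^\top x\ge\mathcal L_s(0)-M\|\lambda_s\|$ and let $t\to\infty$.

A *call* $(s,\lambda_s,\theta)$ ends in one of two ways.

- If $\mathcal L_s(\lambda_s)<\theta$, the solver returns some $(x,v)\in P_s$ with $v+\lambda_s^\top x<\theta$. The call is **truncated**.
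- Otherwise the solver returns $\mathcal L_s(\lambda_s)$ and a minimizer. The call is **complete**.

The solver may choose among admissible answers adversarially, but it does not see the algorithm's future random choices. An ordinary exact solve is the case $\theta=-\infty$.

### 2.2. Updating One Multiplier

Fix parameters $\rho>0$, $\delta>0$, and $A\ge2$. For each scenario we store a *record*. It consists of a multiplier $\lambda_s$, the value $\mathcal L_s(\lambda_s)$, and a point $(x_s,v_s)\in\operatorname{conv}P_s$ such that

$$
v_s+\lambda_s^\top x_s\le\mathcal L_s(\lambda_s)+\delta. \tag{5}
$$

A *visit* to scenario $s$ with center $z\in\mathbb R^n$ replaces the record by an approximate proximal step. With $\mu$ denoting the old multiplier, define

$$
\pi(x,v):=v+\mu^\top(x-z)+\frac\rho2\|x-z\|^2,\qquad
\psi(\lambda):=\mathcal L_s(\lambda)-\lambda^\top z-\frac1{2\rho}\|\lambda-\mu\|^2 .
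$$

For $(x,v)\in\operatorname{conv}P_s$ and $\lambda\in\mathbb R^n$, expanding the square gives

$$
\pi(x,v)-\psi(\lambda)=\big[v+\lambda^\top x-\mathcal L_s(\lambda)\big]+\frac1{2\rho}\|\lambda-\mu-\rho(x-z)\|^2\ge0. \tag{6}
$$

In Algorithm 1, truncated calls lower $\pi$ and complete calls raise a lower bound $\underline\psi$.

**Algorithm 1** (Visit to Scenario $s$ with Center $z$)

**Input:** the record of $s$ and a center $z$
**Output:** a new record of $s$

1. Set $\mu\leftarrow\lambda_s$, $(x,v)\leftarrow(x_s,v_s)$, $\underline\psi\leftarrow\psi(\mu)$, and $\nu\leftarrow1+\rho(4M^2+\|z\|^2)/\delta$.
2. Set $\Gamma\leftarrow(\pi(x,v)-\underline\psi)/\delta$, $\gamma\leftarrow\max\{1,(\Gamma/A)^{2/3}\}$, and $\lambda\leftarrow\mu+\rho(x-z)$.
3. Make the call $(s,\lambda,\ v+\lambda^\top x-\gamma\delta)$.
4. If it is truncated with answer $(x',v')$, set $(x,v)\leftarrow(1-\gamma/\nu)(x,v)+(\gamma/\nu)(x',v')$ and go to 2.
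5. If it is complete and $\gamma>1$, set $\underline\psi\leftarrow\psi(\lambda)$ and go to 2.
6. Otherwise store $\lambda$, $\mathcal L_s(\lambda)$, and $(x,v)$ as the record, and stop.

Define $\chi(\nu):=\big\lceil\log_{3/2}\max\{1,\log\nu/\log A\}\big\rceil$.

**Lemma 1.** *Under Assumption 1, a visit stops after at most $9A\nu$ calls, and the new record satisfies (5). If $\lambda^+$ is the new multiplier, the number of complete calls is at most*

$$
\min\Big\{1+\chi(\nu),\ \ 2+\frac{\psi(\lambda^+)-\psi(\mu)}{\delta}\Big\}. \tag{7}
$$

*Furthermore,*

$$
\mathcal L_s(\lambda_s^*)-\mathcal L_s(\lambda^+)\le\delta+(\lambda_s^*-\lambda^+)^\top z+\frac{\|\mu-\lambda_s^*\|^2-\|\lambda^+-\lambda_s^*\|^2-\|\lambda^+-\mu\|^2}{2\rho}. \tag{8}
$$

**Proof.** By (6), we always have $\Gamma\ge0$. By (5) and (6), initially $\Gamma\le1+\rho\|x-z\|^2/(2\delta)\le\nu$. We show below that $\Gamma$ never increases. Hence $\gamma\le\nu$, and step 4 stays in $\operatorname{conv}P_s$.

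The gradient of $\pi$ at $(x,v)$ is $(\lambda,1)$. A truncated call therefore changes $\pi$ by at most

$$
-\frac\gamma\nu\,\gamma\delta+\frac\rho2\Big(\frac\gamma\nu\Big)^2(2M)^2\le-\frac{\gamma^2\delta}{2\nu}.
$$

So $\Gamma$ falls by at least $\gamma^2/(2\nu)$. Consider the quantity

$$
\int_0^\Gamma\max\{1,(u/A)^{2/3}\}^{-2}\,du ,
$$

which lies in $[0,4A]$. Its integrand is nonincreasing, so each truncated call lowers it by at least $1/(2\nu)$. There are thus at most $8A\nu$ truncated calls.

After a complete call, (6) gives $\pi(x,v)-\psi(\lambda)\le\gamma\delta$. If $\gamma=1$, the visit stops and (5) holds. If $\gamma>1$, then $\Gamma>A\ge2$, and the new value of $\Gamma$ is at most $\gamma\le\min\{\Gamma/2,\Gamma^{2/3}\}$. In particular, $\underline\psi$ rises by at least $\delta$.

Let $j$ be the number of complete calls with $\gamma>1$. Halving gives $j\le\log_2\nu$, so the total number of calls is at most $8A\nu+1+\log_2\nu\le9A\nu$. If $j\ge1$, the last of these calls starts with $A<\Gamma\le\nu^{(2/3)^{j-1}}$, whence $j\le\chi(\nu)$. At termination we also have

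$$
\psi(\mu)+j\delta\le\underline\psi\le\pi(x,v)\le\psi(\lambda^+)+\delta .
$$

Counting the final call as well gives (7).

Finally, the new record satisfies

$$
\mathcal L_s(\lambda_s^*)\le v+(\lambda_s^*)^\top x\le\mathcal L_s(\lambda^+)+\delta+(\lambda_s^*-\lambda^+)^\top x .
$$

Substituting $x=z+(\lambda^+-\mu)/\rho$ yields (8). □

## 3. A Batched Proximal Method

### 3.1. The Algorithm

Let $K\ge1$ divide $N$, and put $m:=N/K$. A *step* visits a batch of $K$ scenarios in parallel with a common center, and a *pass* consists of $m$ steps. We write $\lambda^t$ for the stored multipliers before step $t$. These need not lie in $C$. The center responds to their current imbalance $a^t$ and their accumulated imbalance $b^t$.

**Algorithm 2** (Batched Proximal Algorithm for (2))

**Input:** batch size $K$, number of passes $L\ge1$, and $M,\rho,\delta,A$
**Output:** multipliers $\bar\lambda\in C$ and a lower bound $\ell$

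1. For each $s$, make the call $(s,0,-\infty)$ and store the result as the record, with $\lambda_s^0=0$. Set $a^0=b^0=0$.
2. For $t=0,\dots,Lm-1$:
   - Draw a uniformly random batch $T_t$ of size $K$. Draw it from the scenarios not yet visited if $t<m$, and from all of $S$ if $t\ge m$.
   - Visit every $s\in T_t$ with center $z^t:=(b^t+2a^t)/(4\rho)$.
   - Set $a^{t+1}:=\frac1K\sum_{s\in S}\lambda_s^{t+1}$.
   - Set $b^{t+1}:=0$ if $t<m$, and $b^{t+1}:=b^t+a^t/m$ if $t\ge m$.
3. Return $\bar\lambda:=\bar\lambda^{Lm}$ and $\ell:=\ell^{Lm}$, as defined in (9).

For $u\ge m$, let $w^u:=a^u+b^u$ and

$$
\bar\lambda_s^u:=\frac1u\Big(\sum_{t=m}^{u-1}\lambda_s^t+m\lambda_s^u-w^u\Big),\qquad
\ell^u:=\frac1{uN}\Big(\sum_{t=m}^{u-1}\mathcal L(\lambda^t)+m\mathcal L(\lambda^u)\Big)-\frac{M\|w^u\|}{u}. \tag{9}
$$

The records contain every value in (9), so no further calls are needed.

**Proposition 1.** *Under Assumption 1, on every run and for every $u\ge m$, we have $\bar\lambda^u\in C$ and $\ell^u\le\mathcal L(\bar\lambda^u)/N\le\phi^{\rm LD}$.*

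**Proof.** The definitions of $a^t$ and $b^t$ give $\sum_s\big(\sum_{t=m}^{u-1}\lambda_s^t+m\lambda_s^u\big)=Nw^u$, so $\bar\lambda^u\in C$. Each $\bar\lambda_s^u$ is a convex combination of $\lambda_s^m,\dots,\lambda_s^u$, shifted by $-w^u/u$. Concavity and $M$-Lipschitz continuity of $\mathcal L_s$ give the inequality. □

### 3.2. Convergence and Cost

A *round* is a set of at most $K$ simultaneous calls. Put

$$
\varepsilon_L:=\delta+\frac1L\Big(\frac{R^2}\rho+\frac{6K\rho M^2}N\Big),\qquad \nu_0:=1+\frac{5\rho M^2}\delta .
$$

Our main result is proved in Appendix A.

**Theorem 1.** *Let Assumption 1 hold, and let $K$ divide $N$. For all $L\ge1$, $\rho>0$, $\delta>0$, and $A\ge2$, Algorithm 2 has the following properties.*

*(a) The output satisfies $\mathbb E[\phi^{\rm LD}-\ell]\le\varepsilon_L$.*

*(b) The initialization and the first pass make at most $N(2+\chi(\nu_0))$ complete calls. The remaining passes, if any, make at most $8NL\varepsilon_L/\delta$ complete calls in expectation.*

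*(c) The expected number of rounds is at most $m+9Am\nu_0+23A(L-1)Lm^2\varepsilon_L/\delta$.*

Two features of the algorithm remove logarithmic factors. First, a single pass in random order can already reach error $O(MR\sqrt{K/N})$, so no sequence of restarts is needed. Second, by (7), each extra proof in a visit is paid for by an increase of $\delta$ in $\psi$. These increases nearly telescope over the later passes, and the coefficient 2 in $z^t$ supplies enough slack to absorb the remainder.

The first corollary is the promised counterpart of (3).

**Corollary 1.** *In the setting of Theorem 1, choose $\rho=(R/M)\sqrt{N/(6K)}$, $\delta=(MR/L)\sqrt{K/N}$, and $A=\max\{2,\nu_0\}$. Then the expected error is at most (4), and the expected number of complete calls is at most $50NL$.*

**Proof.** Here $\varepsilon_L=(1+2\sqrt6)\delta\le6\delta$ and $\chi(\nu_0)=0$. □

Other choices of $A$ keep the total number of calls small as well.

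**Corollary 2.** *In the setting of Theorem 1, let $\kappa=MR/\epsilon\ge1$ and choose*

$$
\delta=\frac\epsilon2,\qquad L=\Big\lceil10\kappa\sqrt{K/N}\Big\rceil,\qquad\rho=\frac{4R^2}{\epsilon L}.
$$

*Then $\mathbb E[\phi^{\rm LD}-\ell]\le\epsilon$. The following bounds hold in expectation, with absolute constants.*

*(a) With $A=2$, there are $O(N\log\log(4\kappa)+\sqrt{NK}\,\kappa)$ complete calls, $O(N\kappa^2)$ calls in all, and $O(N\kappa^2/K)$ rounds.*

*(b) With $A=41\kappa^\zeta$ and $0<\zeta\le2$, there are $O(N\log(4/\zeta)+\sqrt{NK}\,\kappa)$ complete calls, $O(N\kappa^{2+\zeta})$ calls in all, and $O(N\kappa^{2+\zeta}/K)$ rounds.*

*If $\zeta=2$ and $N\ge100K\kappa^2$, every run makes exactly two complete calls per scenario.*

**Proof.** Since $mL^2\ge100\kappa^2$, we have $\varepsilon_L=\epsilon/2+\epsilon/4+24\epsilon\kappa^2/(mL^2)\le\epsilon$. Also $\nu_0=1+40\kappa^2/L\le41\kappa^2$.

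If $L\ge2$, then $L\le20\kappa/\sqrt m$. The later passes thus make at most $16NL\le320\sqrt{NK}\,\kappa$ complete calls in expectation. The same inequality shows that the bound in Theorem 1(c) is $O(Am\kappa^2)$.

For $A=2$, we have $\chi(\nu_0)=O(\log\log(4\kappa))$. For $A=41\kappa^\zeta$, we have $\log\nu_0/\log A\le2/\zeta$. Under the conditions of the last claim, $L=1$ and $\chi(\nu_0)=0$. □

### 3.3. Batch Size and Parallel Performance

The batch size is the number of workers that are active at one time. In Corollary 2(a), the number of rounds has the same order as for a subgradient method with perfect speedup on $K$ workers. The workers synchronize only $O(N/K+\sqrt{N/K}\,\kappa)$ times. For $K=N$, the algorithm makes no random choices and needs $O(N\kappa)$ complete solves.

A solver that ignores the target and always returns a minimizer is admissible. Corollary 2(a) therefore recovers the $O(N\kappa^2)$ guarantee of Lim et al. (2021) in their own model, up to a constant. Unlike their method, ours does not overlap different batches.

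## 4. Lower Bounds

A *black-box method* knows $N,n,M,R,\epsilon$ and learns about the instance only through calls. It may be randomized and may perform any computation between calls. Each call runs until it ends as described in Section 2.1. We say that the method is *dimension-free* if its expected number of calls has a finite bound that depends only on $N,M,R,\epsilon$.

**Theorem 2.** *Consider a dimension-free black-box method. Suppose that, for every instance satisfying Assumption 1 and every admissible solver, it returns $\lambda\in C$ with $\mathbb E[\phi^{\rm LD}-\mathcal L(\lambda)/N]\le\epsilon$.*

*(a) If $\kappa\ge28\sqrt N$, some instance and solver force at least $\sqrt N\kappa/900$ complete calls in expectation.*

*(b) If $\kappa\ge48$, some instance and solver force at least $N\kappa^2/30000$ calls in expectation.*

*(c) If the method also returns a number that never exceeds $\phi^{\rm LD}$, then every terminating run makes at least $N$ complete calls.*

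The proof appears in Appendix B. When $\kappa$ is below the threshold in (a) or (b), part (c) gives a bound of the same order. The last row of Table 1 therefore holds for all $\kappa\ge1$.

Part (a) allows any dimension-free number of truncated calls. Part (b) shows that early stopping is essential. No dimension-free method that solves every subproblem to optimality, whether of subgradient, bundle, or asynchronous type, can improve the order $N\kappa^2$.

## 5. Conclusions

Among dimension-free black-box methods that return valid bounds, the worst-case number of optimality proofs needed for the Lagrangian dual is $\Theta(N+\sqrt N\kappa)$. Subgradient methods use order $N\kappa^2$. The smaller count is attained with $O(N\kappa^{2+\zeta})$ calls for any fixed $\zeta>0$, and with the optimal $O(N\kappa^2)$ calls once $\kappa\ge\sqrt N\log\log(4\kappa)$.

Two gaps remain. We have not shown that the term $N\log\log\kappa$ is necessary when only $O(N\kappa^2)$ calls are allowed. Nor have we shown that the factor $\sqrt K$ is necessary for linear speedup on $K$ workers. We report no experiments, and the savings in running time will depend on how much cheaper truncated calls are for the problem at hand.

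## Appendix A. Proofs from Section 3

Put $\tau:=1/(4\rho)$ and $d^t:=a^{t+1}-a^t$, so that $z^t=\tau(w^t+a^t)$ with $w^t=a^t+b^t$. Define

$$
F_t:=\frac{\mathcal L(\lambda^*)-\mathcal L(\lambda^t)}K,\qquad
V_t:=\frac{\|\lambda^t-\lambda^*\|^2}{2\rho K},\qquad
G_t:=\frac{\|\lambda^{t+1}-\lambda^t\|^2}{2\rho K},
$$

$$
H_t:=F_t+V_t+\frac\tau2\big(\|w^t\|^2+\|a^t\|^2\big).
$$

Over a finite number of steps these quantities are bounded, so all expectations below exist. Only $K$ multipliers change in a step, so Jensen's inequality gives

$$
G_t\ge2\tau\|d^t\|^2. \tag{A.1}
$$

Averaging (8) over the batch gives

$$
\frac1K\sum_{s\in T_t}\big[\mathcal L_s(\lambda_s^*)-\mathcal L_s(\lambda_s^{t+1})\big]+V_{t+1}-V_t+G_t
\le\delta+\frac1K\sum_{s\in T_t}(\lambda_s^*-\lambda_s^{t+1})^\top z^t. \tag{A.2}
$$

**Lemma 2.** *For $t<m$, we have $\|z^t\|\le M$. Moreover, $\mathbb EH_m\le m\delta+mR^2/\rho+2\rho M^2$.*

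**Proof.** For $t<m$, we have $z^t=2\tau a^t$ and $d^t=\rho(\bar x^t-z^t)$, where $\bar x^t$ is the average of the new points $x_s$, $s\in T_t$. Thus $z^{t+1}=(z^t+\bar x^t)/2$. The first claim follows from $z^0=0$.

In this pass, $\lambda_s^t=0$ for $s\in T_t$, so $\frac1K\sum_{s\in T_t}\lambda_s^{t+1}=d^t$. Also

$$
(d^t)^\top z^t=\tau\big(\|a^{t+1}\|^2-\|a^t\|^2-\|d^t\|^2\big).
$$

Sum (A.2) over $t<m$ and use (A.1). Every scenario is visited exactly once and $w^m=a^m$, so

$$
H_m=F_m+V_m+\tau\|a^m\|^2\le\frac{mR^2}{2\rho}+m\delta+\sum_{t<m}\frac1K\sum_{s\in T_t}(\lambda_s^*)^\top z^t .
$$

Given the past, the expectation of $\frac1K\sum_{s\in T_t}\lambda_s^*$ is the mean of $\lambda_s^*$ over the unvisited scenarios. These form a uniformly random set of size $(m-t)K$. Because $\sum_s\lambda_s^*=0$, two distinct random scenarios satisfy $\mathbb E[(\lambda_s^*)^\top\lambda_{s'}^*]\le0$. The mean therefore has expected squared norm at most $R^2/((m-t)K)$.

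Since $\|z^t\|\le M$, the last sum in the display has expectation at most

$$
MR\sum_{j=1}^m j^{-1/2}\le2MR\sqrt m\le\frac{mR^2}{2\rho}+2\rho M^2. \qquad\square
$$

**Lemma 3.** *For $u\ge m$, let*

$$
W_u:=\frac\tau4\|w^u\|^2+\frac\tau2\|a^u\|^2+\frac\tau{4m}\sum_{t=m}^{u-1}\|a^t\|^2 .
$$

*Then*

$$
\mathbb E\big[u(\phi^{\rm LD}-\ell^u)+W_u\big]\le u\delta+\frac{mR^2}\rho+6\rho M^2=:\mathcal E_u. \tag{A.3}
$$

**Proof.** Let $t\ge m$. The first term of (A.2) equals

$$
F_{t+1}-F_t+\frac1K\sum_{s\in T_t}\big[\mathcal L_s(\lambda_s^*)-\mathcal L_s(\lambda_s^t)\big],
$$

and the average here has conditional expectation $F_t/m$. Similarly,

$$
\frac1K\sum_{s\in T_t}(\lambda_s^*-\lambda_s^{t+1})=-d^t+\frac1K\sum_{s\in T_t}(\lambda_s^*-\lambda_s^t),
$$

and the last average has conditional expectation $-a^t/m$. The center $z^t$ is determined before $T_t$ is drawn. With $g^t:=a^t/m+d^t=w^{t+1}-w^t$, we obtain

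$$
\mathbb E\big[F_t/m+F_{t+1}-F_t+V_{t+1}-V_t+G_t+(g^t)^\top z^t\big]\le\delta. \tag{A.4}
$$

Next, we have

$$
\begin{aligned}
(g^t)^\top w^t&=\tfrac12\big(\|w^{t+1}\|^2-\|w^t\|^2-\|g^t\|^2\big),\\
(g^t)^\top a^t&=\tfrac1m\|a^t\|^2+\tfrac12\big(\|a^{t+1}\|^2-\|a^t\|^2-\|d^t\|^2\big),\\
\|g^t\|^2&\le\tfrac3{2m^2}\|a^t\|^2+3\|d^t\|^2 .
\end{aligned}
$$

Since $m\ge1$, these relations imply

$$
(g^t)^\top z^t\ge\frac\tau2\big(\|w^{t+1}\|^2+\|a^{t+1}\|^2-\|w^t\|^2-\|a^t\|^2\big)+\frac\tau{4m}\|a^t\|^2-2\tau\|d^t\|^2 .
$$

Together with (A.1) and (A.4), this gives

$$
\mathbb E\Big[H_{t+1}+\frac{F_t}m+\frac\tau{4m}\|a^t\|^2\Big]\le\mathbb EH_t+\delta. \tag{A.5}
$$

By (9),

$$
u(\phi^{\rm LD}-\ell^u)=\sum_{t=m}^{u-1}\frac{F_t}m+F_u+M\|w^u\|,
$$

and $M\|w^u\|\le\frac\tau4\|w^u\|^2+4\rho M^2$. Sum (A.5) over $m\le t<u$, drop $V_u\ge0$, and apply Lemma 2. □

By Proposition 1, both terms on the left of (A.3) are nonnegative. In particular, $\mathbb EW_u\le\mathcal E_u$.

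**Proof of Theorem 1.** Let $u=Lm$, so that $\mathcal E_u=Lm\varepsilon_L$. Part (a) follows from Lemma 3.

(b) The initialization makes $N$ complete calls. In the first pass, $\nu\le\nu_0$ by Lemma 2, so the first bound in (7) gives the first claim.

For the later passes, let $X$ be $1/K$ times the sum of $\psi(\lambda^+)-\psi(\mu)$ over all visits. The definition of $\psi$ gives

$$
X=\sum_{t=m}^{u-1}\big[F_t-F_{t+1}-(d^t)^\top z^t-G_t\big].
$$

Put $Y_t:=(a^t)^\top w^t$. Expanding $Y_{t+1}=(a^t+d^t)^\top(w^t+a^t/m+d^t)$ yields

$$
(d^t)^\top z^t=\tau\Big[Y_{t+1}-Y_t-\frac{\|a^t\|^2}m-\frac{(a^t)^\top d^t}m-\|d^t\|^2\Big].
$$

By (A.1) and the inequality $(a^t)^\top d^t/m-\|d^t\|^2\le\|a^t\|^2/(4m)$,

$$
-(d^t)^\top z^t-G_t\le\tau\Big[Y_t-Y_{t+1}+\frac5{4m}\|a^t\|^2\Big].
$$

Since $F_m+\tau Y_m\le H_m$, it follows that

$$
X\le H_m-F_u-\tau Y_u+\frac{5\tau}{4m}\sum_{t=m}^{u-1}\|a^t\|^2 .
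$$

Subtracting $a^u/m$ from every block of $\lambda^u$ produces a point of $C$. By Lipschitz continuity, $-F_u\le M\|a^u\|\le\tau\|a^u\|^2+\rho M^2$. Also $-Y_u\le\|w^u\|^2+\|a^u\|^2/4$. Hence

$$
X\le H_m+\rho M^2+5W_u ,
$$

and Lemmas 2 and 3 give $\mathbb EX\le6\mathcal E_u$. By the second bound in (7), the expected number of complete calls in the later passes is at most

$$
2N(L-1)+\frac{6K\mathcal E_u}\delta\le\frac{8NL\varepsilon_L}\delta .
$$

(c) The initialization takes $m$ rounds. All visits in step $t$ have the same value of $\nu$, say $\nu^t$, so the step takes at most $9A\nu^t$ rounds. For $t<m$, we have $\nu^t\le\nu_0$. For $t\ge m$,

$$
\rho\|z^t\|^2=\frac\tau4\|w^t+a^t\|^2\le\frac\tau4\Big(\frac32\|w^t\|^2+3\|a^t\|^2\Big)\le\frac32W_t .
$$

Since $\delta+4\rho M^2\le\mathcal E_u$ and $\mathcal E_t\le\mathcal E_u$, we get $\mathbb E\nu^t\le\frac52\mathcal E_u/\delta$. Summing over the steps proves (c). □

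## Appendix B. Proofs from Section 4

A minimum of finitely many affine functions $v^j+\lambda^\top x^j$ has the form (1). Take $c=0$ and $q_s=(v^j)_j$, with binary variables $y_j$ satisfying $\sum_jy_j=1$ and $x=\sum_jy_jx^j$. It therefore suffices to specify the functions $\mathcal L_s$ and their affine pieces. In the instances below, every scenario has a piece with slope zero, so the SMIP is feasible.

**Common notation.** Let the positive integer $Q$ bound the method's expected number of calls. Form $I:=\lfloor N/2\rfloor\ge N/3$ pairs of scenarios, labeled $(i,+)$ and $(i,-)$. Let $k$ and $D$ be positive integers, and let $n=IkD$. Split a vector $\lambda\in\mathbb R^n$ into blocks $\lambda[1],\dots,\lambda[I]$, each consisting of $k$ groups of $D$ coordinates. For $y\in\mathbb R^{kD}$, put

$$
\alpha:=\frac R{\sqrt k},\qquad\xi:=\frac1{k\sqrt{kD}},\qquad\omega(y):=\xi\max\{\|y\|_1,\ k\alpha\}.
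$$

The affine pieces of $\omega$ have slopes of norm at most $1/k$. Fewer than $2/\xi$ coordinates of $y$ exceed $\omega(y)/2$ in absolute value. Given $k$, choose $D$ so large that

$$
2k^2\xi\le\frac16,\qquad(16Q+I)\,\frac2{\xi D}\le\frac1{16}. \tag{B.1}
$$

For $i\le I$ and $j\le k$, draw a coordinate $h_{ij}$ from group $j$ and a sign $\sigma_{ij}$, all uniformly and independently. Write $u_{ij}(y):=y_{h_{ij}}$ and $u_{i0}(y):=\alpha$.

Define $\lambda^*$ as follows. In block $i$, the vector $\lambda^*_{(i,\pm)}$ has entries $\pm\alpha$ at $h_{i1},\dots,h_{ik}$. All other entries of $\lambda^*$ are zero. Then $\lambda^*\in C$ and $\|\lambda^*\|^2\le NR^2$.

It suffices to prove (a) and (b) on average over the random instance.

**Proof of Theorem 2(a).**

*The instance.* Call $u_{i,j-1}-u_{ij}$ the $j$th *link* of pair $i$. It is held by scenario $(i,\sigma_{ij})$. Let

$$
f_{i,\sigma}(y):=\sum_{j:\,\sigma_{ij}=\sigma}\max\{\omega(y),\ u_{i,j-1}(y)-u_{ij}(y)\}+\sum_{j:\,\sigma_{ij}\ne\sigma}\omega(y).
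$$

Let $\|y\|_{(k)}$ be the sum of the $k$ largest absolute entries of $y$. Its pieces have slopes in $\{0,\pm1\}^{kD}$ with at most $k$ nonzeros. With $\beta:=M/(2\sqrt{kI})$, define

$$
\mathcal L_{(i,\sigma)}(\lambda):=-\beta f_{i,\sigma}(\sigma\lambda[i])-2\beta\sum_{i'\ne i}\|\lambda[i']\|_{(k)} .
$$

If $N$ is odd, the remaining scenario has the function $-2\beta\sum_{i'}\|\lambda[i']\|_{(k)}$.

A *solution* of a subproblem selects one affine piece from each summand. The slopes of the selected links add up to a vector with at most $k$ nonzero entries, each equal to $\pm1$. Every block of a solution's slope therefore has norm at most $2\beta\sqrt k$, and the whole slope has norm at most $M$.

*The error.* For $\lambda\in C$ and a given $i$, write $y^\sigma:=\sigma\lambda_{(i,\sigma)}[i]$. Then $\mathcal L(\lambda)=-\beta\sum_iJ_i$, where

$$
J_i:=f_{i,+}(y^+)+f_{i,-}(y^-)+2\sum_{s\notin\{(i,+),(i,-)\}}\|\lambda_s[i]\|_{(k)} .
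$$

We always have $J_i\ge2k^2\xi\alpha$, with equality at $\lambda^*$. So $\lambda^*$ is optimal and Assumption 1 holds.

Because $\lambda\in C$, the last term of $J_i$ is at least $2\|y^+-y^-\|_{(k)}$. The links evaluated at $y^+$ sum to $\alpha-u_{ik}(y^+)$. Evaluating those held by $(i,-)$ at $y^-$ instead changes this sum by at most $2\|y^+-y^-\|_{(k)}$. Therefore $J_i\ge\alpha-u_{ik}(y^+)$.

We also have $J_i\ge\omega(y^+)$. If $|u_{ik}(y^+)|\le\omega(y^+)/2$, these two bounds give $J_i\ge2\alpha/3$. By (B.1),

$$
|u_{ik}(y^+)|\le\omega(y^+)/2\quad\Longrightarrow\quad J_i-J_i(\lambda^*)\ge\alpha/2. \tag{B.2}
$$

*The solver.* The *level* of a solution is the largest index of a link that it selects, or zero if it selects none. Among the admissible answers, the solver returns one of least level, breaking ties lexicographically in $(x,v)$.

We compare the true run with a *restricted run* that uses the same random choices. The restricted run keeps counters $r_i$, initially zero. It answers a call to pair $i$ by the same rule, but uses only solutions of level at most $r_i+1$. It is stopped after at most $16Q$ calls.

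Call a query to pair $i$ *risky* if $r_i<k$ and no solution of level at most $r_i$ beats the target. After each risky call, disclose $h_{i,r_i+1}$ and $\sigma_{i,r_i+1}$, and increase $r_i$ by one.

The disclosed data determine whether a call is risky. They also determine each answer, once the disclosure for that call has been made. Hence, conditional on the history of the restricted run, the undisclosed coordinates and signs remain independent and uniform.

In particular, a risky call goes with probability $1/2$ to the scenario that does not hold link $r_i+1$. That scenario has no solution of level $r_i+1$, so the call is complete. Let $Z$ count such calls, and let $r:=\sum_ir_i$ at the end of the restricted run. Then $\mathbb EZ=\mathbb Er/2$ and $Z\le kI$.

*Comparison of the runs.* Call $y$ *lucky* for pair $i$ if $|u_{ij}(y)|>\omega(y)/2$ for some $j>r_i$. A vector chosen from the history is lucky with probability at most $2/(\xi D)$.

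Suppose that a call to $(i,\sigma)$ has a vector $y=\sigma\lambda[i]$ that is not lucky. Every link with $j\ge r_i+2$ then has value at most $\omega(y)$. Replacing these links in a solution by a maximal piece of $\omega$ does not increase the subproblem objective. The true and restricted solvers therefore give the same answer.

Let $\mathcal G$ be the event that the method finishes within $16Q$ calls in the restricted run, and that no call and none of the $I$ output vectors $y^+$ is lucky. On $\mathcal G$, the two runs coincide. By (B.1), a lucky vector occurs with probability at most $1/16$. If none occurs and the method does not finish, then the true run also exceeds $16Q$ calls. By Markov's inequality, this has probability at most $1/16$. Thus $\mathbb P(\mathcal G)\ge7/8$.

*Counting.* Let $U$ be the number of pairs that end with $r_i<k$. By (B.2) and the accuracy of the method,

$$
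N\epsilon\ge\frac{\beta\alpha}2\,\mathbb E[U\mathbf 1_{\mathcal G}]\ge\frac{\beta\alpha}2\Big(\mathbb EU-\frac I8\Big).
$$

Since $r\ge k(I-U)$, we conclude that

$$
N\epsilon\le\frac{\beta\alpha I}8\quad\Longrightarrow\quad\mathbb EU\le\frac{3I}8\quad\Longrightarrow\quad\mathbb Er\ge\frac{5kI}8. \tag{B.3}
$$

Here $\beta\alpha=MR/(2k\sqrt I)$, so the premise holds for $k:=\lfloor\kappa/(28\sqrt N)\rfloor\ge\kappa/(56\sqrt N)$. The expected number of complete calls in the true run is then at least

$$
\mathbb E[Z\mathbf 1_{\mathcal G}]\ge\frac{5kI}{16}-\frac{kI}8\ge\frac{kN}{16}\ge\frac{\sqrt N\kappa}{896}. \qquad\square
$$

**Proof of Theorem 2(b).** Now take $\beta:=M/2$. With $y=\lambda[i]$, define $\mathcal L_{(i,+)}(\lambda):=-\beta J_i(y)$, where

$$
J_i(y):=\max\Big\{k\omega(y),\ \max_{1\le j\le k}\big[\alpha-u_{ij}(y)+(k-j)\omega(y)\big]\Big\}.
$$

Let $\mathcal L_s\equiv0$ for all other scenarios. All slopes have norm at most $M$. We have $J_i\ge k^2\xi\alpha$, with equality at $\lambda^*$, so Assumption 1 holds. The bounds $J_i\ge\alpha-u_{ik}(y)$ and $J_i\ge\omega(y)$ again give (B.2).

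Give level $j$ to the pieces of the $j$th bracket, and level zero to those of $k\omega$. The solver always returns a minimizer of least level, with the same tie rule as before. In the restricted run, use only levels up to $r_i+1$. Disclose $h_{i,r_i+1}$ and increase $r_i$ after every call to $(i,+)$ with $r_i<k$.

If $y$ is not lucky, bracket $r_i+1$ is at least as large as every later bracket. The comparison of the two runs therefore applies unchanged, and so does (B.3).

Now $\beta\alpha=MR/(2\sqrt k)$, so the premise of (B.3) holds for $k:=\lfloor\kappa^2/2304\rfloor\ge\kappa^2/4608$. The expected number of calls is at least

$$
\mathbb E[r\mathbf 1_{\mathcal G}]\ge\frac{kI}2\ge\frac{N\kappa^2}{27648}. \qquad\square
$$

**Proof of Theorem 2(c).** Suppose that some run ends with no complete call to scenario $s$. Add to that scenario an otherwise unconstrained binary variable with cost $-h$, where $h>0$. This lowers $\mathcal L_s$ by $h$ and preserves Assumption 1. Every answer given in the run remains admissible. With the same random choices, the method returns the same number. For large $h$, that number exceeds the new optimal value $\phi^{\rm LD}-h/N$, a contradiction. □
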